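# The Cost of Estimating a Safe Geometry: Batch-Size Lower Bounds for Equivariant Trust Region Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Trust Region Policy Optimization (C-TRPO) enforces a constraint through the geometry of policy space. With exact gradients, its continuous-time limit is safe and optimal. We quantify what is lost when the geometry is estimated. We study rotation-equivariant methods that take small steps and use one fresh estimate of the cost gradient per step, with isotropic Gaussian noise of variance $1/N$. Let $p$ be the policy dimension, $A$ the number of actions and $\zeta$ the initial safety margin, with $N\zeta^2\ge p\log^2A$. On a two-state problem, every such method with symmetric trust regions stays $\Omega(p\log A/(N\zeta^2))$-suboptimal until its first violation, with probability at least $1/2$, for $\exp(N\zeta^2)$ iterations. A small-step variant of C-TRPO attains this order in every finite problem with one constraint in which all states are visited, although we give no iteration count for it. For C-TRPO's default barrier $x\log x$, with small radii and no line search, the lower bound is of order $1/\log N$. We also treat asymmetric regions and, for Gaussian policies, regions computed from raw samples.

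## 1 Introduction

A constrained Markov decision process (CMDP) asks for the best policy whose expected cost stays below a threshold. Milosevic et al. (2025a) propose to leave the objective untouched and to put a barrier into the divergence that defines the trust region. Their Theorems 4.4 and 4.5 show that the resulting constrained natural policy gradient (C-NPG) flow stays safe and converges to an optimal safe policy. Unlike a fixed penalty, the barrier causes no bias.

The practical algorithm, C-TRPO, estimates its geometry from a batch. Its authors expect small trust regions and accurate estimates to preserve safety, and they leave the finite-sample analysis open. We show that estimation brings a bias back, and that redesigning the barrier or the trust region cannot remove it within a broad class of methods.

**Related Work.** Constrained Policy Optimization (CPO; Achiam et al., 2017) intersects the trust region with a linearized constraint. Milosevic et al. (2025b) and Wang & Ni (2026) limit the fraction of the margin that one step may use. The guarantees for these updates concern a single step with exact advantages.

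*Statistical lower bounds* for CMDPs (Vaswani et al., 2022; Zuo & Stradi, 2026) concern the total amount of data, and the error they force vanishes as data accumulate. Ours is governed by the size of one batch. Bhattacharjee et al. (2026) study the sample cost of choosing the length of one unconstrained natural gradient step.

*Biased search directions* are a known effect of inserting estimates into a subproblem. They occur in multi-objective optimization (Liu & Vicente, 2021), sequential quadratic programming (Gao et al., 2025) and augmented primal-dual dynamics (Liu et al., 2026). Remedies include growing batches, averaging and double sampling (Chen et al., 2023). The mechanism here is the attenuation bias of regression with noisy covariates (Fuller, 1987), whose standard correction can destroy positive definiteness (Loh & Wainwright, 2012). These works, which are the closest to ours, analyze particular estimators. We know of no earlier lower bound that covers all trust region shapes or that identifies how the bias depends on the barrier.

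**Why Estimated Geometries Leak.** Near the boundary, a safe trust region must be flat in the direction of the cost gradient. An estimated region is slightly tilted, and maximizing reward exploits the tilt. Progress along the boundary therefore uses up margin in expectation. Shorter steps reduce the progress and the loss in the same proportion.

**Contributions.** In the noise model and the class of equivariant methods of Section 3, we prove the following.

- For $N\zeta^2\ge p\log^2A$ and $K$ iterations, the error before the first violation is at least of order $p\log A/(N\zeta^2)$ for symmetric regions if $K\le\exp(N\zeta^2)$. It is at least of order $\sqrt p\log A/(N\zeta^2\log K)$ for arbitrary regions (Theorem 4.1).
- For C-TRPO with small radii and no line search, one integral of the barrier gives a lower bound (Theorem 4.2). For $x\log x$, it forces batches exponential in the inverse accuracy.
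- The C-TRPO direction with a different step length matches the symmetric bound and the integral bound in the small-step limit. An indefinite correction removes the bias (Theorem 4.3).
- For Gaussian policies, the bounds in $p$ and $N$ hold in expectation for regions computed from raw samples (Theorem 4.4).

## 2 Background

We consider a finite discounted CMDP with $A$ actions, reward $r$ and a single cost $c$, both with values in $[0,1]$. Let $d_\pi$ be the normalized occupancy measure, and assume $d_\pi(s)>0$ for all $\pi$ and $s$. Write $V_f(\pi)=f^\top d_\pi$. A policy is *safe* if its margin $m=b-V_c(\pi)$ is nonnegative, and $V^\star$ is the best reward of a safe policy. Training starts from the uniform policy $\pi_0$, whose margin is $\zeta>0$.

**The Kakade Geometry.** Policy increments form the space $\mathcal T=\{v:\sum_av(s,a)=0\text{ for all }s\}$. Its dimension is $p=|\mathcal S|(A-1)$, which we assume is at least 2. At a positive policy, $\mathcal T$ carries the inner product (Kakade, 2001)
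$$\langle v,v'\rangle=\sum_sd_\pi(s)\sum_a\frac{v(s,a)v'(s,a)}{\pi(a|s)}.$$
This is the Hessian metric of the negative conditional entropy $\Phi_{\rm K}(d_\pi)=\sum_{s,a}d_\pi(s,a)\log\pi(a|s)$, a Legendre function on the occupancy polytope (Müller & Montúfar, 2023). Norms, outer products and the gradients $g_r,g_c$ of $V_r,V_c$ all refer to this inner product.

**The Safe Geometry.** Let $\beta>0$ and $\phi\in C^3(0,\infty)$, with $\phi''$ positive and nonincreasing and $\int_0^1\phi''=\infty$. This includes $x\log x$ and $-\log x$. Put
$$\lambda(m)=\frac1{\beta\phi''(m)}\quad(m>0),\qquad\lambda(m)=0\quad(m\le0).$$
The C-NPG metric is $\mathrm{Id}+g_cg_c^\top/\lambda(m)$. Given an estimate $\hat g$ of $g_c$ and a radius $\rho=\sqrt{2\delta}$, the C-TRPO step before line search is
$$v=\rho\,\frac{\hat Mg_r}{\langle g_r,\hat Mg_r\rangle^{1/2}},\qquad\hat M=\mathrm{Id}-\frac{\hat g\hat g^\top}{\lambda(m)+\|\hat g\|^2}.\tag{1}$$

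## 3 Estimated Geometries for Constrained MDPs

### 3.1 Update Rules

In each iteration the method receives a fresh estimate
$$\hat g=g_c+z/\sqrt N,\qquad z\text{ standard Gaussian in }\mathcal T.\tag{2}$$
This models a batch of $N$ on-policy samples: independent unit-variance errors in the cost advantages contribute exactly this covariance. The reward gradient, the Kakade metric and the margin are known exactly.

**Definition 3.1.** A *rule* is a measurable map $v=v(g,\hat g,\omega)$, defined for $\|g\|=\|g_r\|$, such that
$$v(Ug,U\hat g,U\omega)=Uv(g,\hat g,\omega)\quad\text{for all orthogonal }U.$$
The seed $\omega$ is an independent tuple of scalars and vectors whose law is invariant under every such $U$. We distinguish three types.

- A *trust region rule* returns a maximizer of $\langle g,v\rangle-D(v;\hat g,\omega)$. Here $D$ is measurable with values in $[0,\infty]$, vanishes at $v=0$, and satisfies $D(Uv;U\hat g,U\omega)=D(v;\hat g,\omega)$.
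- A *symmetric rule* is a trust region rule with $D$ even in $v$.
- A *projection rule* returns $v=\eta\,(g-\vartheta\langle\hat g,g\rangle\hat g/\|\hat g\|^2)$, where $\eta\ge0$ and $\vartheta\in[0,1]$ may depend on all inputs.

Taking $D=0$ on a set and $D=\infty$ elsewhere gives a hard trust region of any shape. Step (1) is a symmetric rule. It remains a projection rule under any line search based on inner products of $g_r$ and $\hat g$. By its optimality conditions, the quadratic-model CPO step from a safe policy is also a projection rule.

A *run* is a sequence $\pi_{k+1}=\pi_k+v_k$, where $v_k$ is the output of a rule at $g=g_r$. We require that steps have norm at most $1/50$ and keep all probabilities positive. The rule may be chosen anew before each batch, with full knowledge of the CMDP and of the past. Thus all scalar parameters may be tuned perfectly. Equivariance says that information about the *direction* of the cost gradient comes from the current batch alone.

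A run is *$(\varepsilon,K)$-successful* if, for some $k\le K$, the policies $\pi_0,\dots,\pi_k$ are safe and $V^\star-V_r(\pi_k)\le\varepsilon$. C-TRPO's recovery steps and hysteresis act only after a violation, so they do not affect success.

A rule could try to wait for extremely rare batches with large $\|\hat g\|$. We call it *tempered* if its progress does not come from such batches, in the sense that
$$\mathbb E\big[\|\hat g\|\langle g_r,v\rangle\big]\le2\,(\mathbb E\|\hat g\|^2)^{1/2}\,\mathbb E\langle g_r,v\rangle.$$

### 3.2 A Two-State Example

Let $A\ge64$ be even, $0<\zeta\le1/100$, $\kappa=100\zeta$ and $0<\tau\le1$. The CMDP $\mathcal M_\tau$ has two absorbing states, each with initial probability $1/2$, so $p=2(A-1)$.

In the first state, half of the actions have reward $1$ and cost $\kappa$. Let $x$ be their total probability. In the second state, one action has reward $\tau$. Let $y$ be its probability. All other rewards and costs are zero, and $b=0.26\kappa$. Then
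$$V_r=\tfrac12(x+\tau y),\qquad V_c=\tfrac12\kappa x,\qquad x_0=\tfrac12,\qquad y_0=\tfrac1A.$$
Safety means $x\le0.52$, and the initial margin is $\zeta$. A safe policy with $y<1/2$ is more than $\tau/4$-suboptimal. Both values are linear in the policy, so the linear surrogates have no approximation error.

## 4 Analysis

Throughout, $c_0>0$ is an absolute constant, which we have not optimized. The proofs are in Appendix A.

### 4.1 Lower Bounds

**Theorem 4.1 (All geometries).** *Let $A,\zeta$ be as in Section 3.2, with $N\zeta^2\ge p\log^2A$ and $K\ge2$. In each case below there is a $\tau$ such that every run of the stated kind on $\mathcal M_\tau$ is $(\varepsilon,K)$-successful with probability at most $1/2$.*

*(a) The run uses symmetric or projection rules, $K\le\exp(N\zeta^2)$, and*
$$\varepsilon=c_0\,\frac{p\log A}{N\zeta^2}.$$
*If the rules are also tempered, the conclusion holds with $K=\infty$.*

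*(b) The run uses arbitrary trust region rules, and*
$$\varepsilon=c_0\,\frac{\sqrt p\,\log A}{N\zeta^2\log K}.$$

For a fixed barrier the bias can be much larger. Define
$$\nu=\frac{p-1}N,\qquad I(\nu)=\int_0^\zeta\frac{dm}{\lambda(m)+\nu}.$$
The safety of the exact flow rests on $I(0)=\infty$. Noise replaces this integral by the finite number $I(\nu)$.

**Theorem 4.2 (A fixed barrier).** *Let $A,\zeta,N$ be as in Theorem 4.1 and $K\le\exp(N\zeta^2)$. For every $\phi$ and $\beta$ there is a $\tau$ with the following property. Every run on $\mathcal M_\tau$ that uses (1), with radii $\rho_k\le p/N$ chosen before each batch, is $(\varepsilon,K)$-successful with probability at most $1/2$, where*
$$\varepsilon=c_0\min\Big\{1,\frac{\log A}{\zeta I(\nu)}\Big\}.$$

The table shows the consequences in this regime. The last column treats $A$ and $\zeta$ as fixed.

| Barrier | $I(\nu)$ | Batch size needed for accuracy $\varepsilon$ |
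|---|---|---|
| $x\log x$, fixed $\beta$ | $\beta\log(1+\zeta/(\beta\nu))$ | $\exp(\Omega(1/\varepsilon))$ |
| $-\log x$, fixed $\beta$ | $\sqrt{\beta/\nu}\,\arctan(\zeta/\sqrt{\beta\nu})$ | $\Omega(1/\varepsilon^2)$ |
| any $\phi$, any $\beta$ | at most $\zeta/\nu$ | $\Omega(1/\varepsilon)$ |

The first row, with $\beta=1$, is the barrier used in the experiments of Milosevic et al. (2025a).

### 4.2 Matching Upper Bounds

For $0<\nu'\le\nu$ and $\eta>0$, consider the step
$$v=\eta\Big[\big(\lambda(m)+\nu'-\nu+\|\hat g\|^2\big)\mathrm{Id}-\hat g\hat g^\top\Big]g_r.\tag{3}$$
We set $v=0$ instead whenever $\eta(\lambda(m)+\nu+\|\hat g\|^2)\|g_r\|>\frac1{50}\min_{s,a}\sqrt{d_\pi(s,a)}$. For $\nu'=\nu$, this is the direction (1) with a different step length.

**Theorem 4.3 (Attainable accuracy).** *Consider any CMDP as in Section 2, any $N$, and any*
$$\varepsilon>\frac{\log A}{\zeta I(\nu')}.$$
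*The run (3) is $(\varepsilon,\infty)$-successful with probability tending to $1$ as $\eta\to0$. For $\nu'=\nu$ and $m>0$, it uses a tempered symmetric rule.*

With $\nu'=\nu$, the accuracy has the order of Theorem 4.2 for every barrier. If $\beta$ is so large that $\lambda(\zeta)\le\nu$, then $I(\nu)\ge\zeta/(2\nu)$. Hence, in the parameter range of Theorem 4.1, the best accuracy that tempered symmetric rules can guarantee before a violation is
$$\Theta\Big(\frac{p\log A}{N\zeta^2}\Big).$$

Since $I(\nu')\to\infty$ as $\nu'\to0$, the corrected step reaches *any* accuracy safely, with high probability, at *any* batch size. The lower bounds therefore do not reflect a lack of information. For $\nu'<\nu$, the matrix in (3) has a negative eigenvalue near the boundary, so it no longer defines a trust region.

### 4.3 Beyond Finite MDPs

The effect is not specific to the noise model (2). Consider one state, actions in $\mathbb R^p$ and policies $\mathcal N(\theta,\mathrm{Id})$, for which the Kakade metric is Euclidean. For orthonormal vectors $n,e$, let
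$$c(a)=\langle n,a\rangle,\quad r(a)=\langle n,a\rangle+\tau\min\{\langle e,a\rangle,4\},\quad b=0,\quad\theta_0=-n.$$
The supremum of $V_r$ over safe policies is $V^\star=4\tau$.

A *raw batch* consists of $N$ independent centered actions $\xi_i=a_i-\theta$ and their centered costs $\langle n,\xi_i\rangle$, observed with independent $\mathcal N(0,1)$ errors. Rules now take this batch in place of $\hat g$, with $U$ acting on the $\xi_i$. Runs are $\theta_{k+1}=\theta_k+v_k$ with $\|v_k\|\le1/50$.

**Theorem 4.4 (Raw samples).** *Let $N\ge p\ge3$ and $2\le K\le\exp(N/2)/100$. Let $\bar\theta$ be the last iterate before the first violation, or $\theta_K$ if there is none by time $K$. For suitable $\tau$, every run with symmetric rules satisfies*
$$\mathbb E[V^\star-V_r(\bar\theta)]\ge c_0\,p/N.$$
*For arbitrary trust region rules, the same holds with $c_0\sqrt p/(N\log K)$ on the right.*

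## 5 Conclusion and Outlook

For equivariant methods that estimate their geometry afresh in each step, the batch size limits the accuracy that can be reached safely. Barriers with identical guarantees under exact gradients can differ exponentially in the batch size they need.

The bounds do not cover methods that average cost gradients across iterations, as a persistent critic may do, or methods that add a cost term to the objective. They say nothing about progress after a violation. We also do not know whether the factor $\sqrt p$ for asymmetric regions is optimal.

## References

- Achiam, J., Held, D., Tamar, A., and Abbeel, P. Constrained policy optimization. ICML, 2017.
- Alvarez, F., Bolte, J., and Brahic, O. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.*, 2004.
- Bhattacharjee, S. S., Campbell, D., and Shome, R. Beyond direction: The exact sample cost of a natural gradient step. arXiv:2609.33499, 2026.
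- Chen, L., Fernando, H., Ying, Y., and Chen, T. Three-way trade-off in multi-objective learning. NeurIPS, 2023.
- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Eaton, M. L. *Group Invariance Applications in Statistics*. IMS, 1989.
- Fuller, W. A. *Measurement Error Models*. Wiley, 1987.
- Gao, Y., Ng, M. K., Mahoney, M. W., and Na, S. Online inference of constrained optimization. arXiv:2512.08948, 2025.
- Kakade, S. A natural policy gradient. NeurIPS, 2001.
- Liu, K., Chen, M., Xiong, S., and Xia, Y. Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints. arXiv:2609.13925, 2026.
- Liu, S. and Vicente, L. N. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Ann. Oper. Res.*, 2021.
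- Loh, P.-L. and Wainwright, M. J. High-dimensional regression with noisy and missing data. *Ann. Statist.*, 2012.
- Mardia, K. V. and Jupp, P. E. *Directional Statistics*. Wiley, 2000.
- Milosevic, N., Müller, J., and Scherf, N. Embedding safety into RL: A new take on trust region methods. ICML, 2025a. arXiv:2411.02957.
- Milosevic, N., Müller, J., and Scherf, N. Central path proximal policy optimization. arXiv:2506.00700, 2025b.
- Müller, J. and Montúfar, G. Geometry and convergence of natural policy gradient methods. *Information Geometry*, 2023.
- Vaswani, S., Yang, L., and Szepesvári, C. Near-optimal sample complexity bounds for constrained MDPs. NeurIPS, 2022.
- Wang, W. and Ni, Y. Constrained policy optimization with boundary approach rate control. arXiv:2612.32060, 2026.
- Zuo, Q. and Stradi, F. E. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

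## A Proofs of Section 4

### A.1 One Step of an Arbitrary Rule

Let $n=g_c/\|g_c\|$ and
$$w=\hat g/\|g_c\|=n+\sigma z,\qquad\sigma^{-2}=N\|g_c\|^2.$$
Write $g_r=Rq$ with $q=n\cos\alpha+e\sin\alpha$, where $e\perp n$ is a unit vector and $0<\alpha<\pi/2$. Put $t=\tan\alpha$. The first lemma bounds progress along $e$ by the cost increase along $n$.

**Lemma A.1.** *Let $p\ge3$, $p\sigma^2\le1$, $\ell\ge2$, $\chi=\exp(-\ell)$ and $\|v\|\le1$. Suppose that one of the following holds.*

*(a) The rule is a symmetric or projection rule, $2\ell\sigma^2\le1$, and $\Lambda\ge8/(\sigma^2(p-1))$.*

*(b) The rule is a trust region rule, and $\Lambda\ge10\ell/(\sigma^2\sqrt{p-1})$.*

*If $t^2\Lambda\le1/4$, then*
$$\mathbb E\langle n,v\rangle+\chi\ge0,\qquad\mathbb E\langle e,v\rangle\le4t\Lambda\big(\mathbb E\langle n,v\rangle+\chi\big).$$
*For tempered rules, (a) holds with $\chi=0$ and no condition on $\ell$.*

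We use one fact about von Mises–Fisher distributions. If $u$ has density proportional to $\exp\langle a,u\rangle$ on the unit sphere of $\mathbb R^d$, then
$$\mathbb Eu=\theta a\quad\text{with}\quad\frac1{d+\|a\|}\le\theta\le\frac1d.\tag{4}$$
Indeed, $\|\mathbb Eu\|$ is the Bessel ratio $A_d=I_{d/2}(\|a\|)/I_{d/2-1}(\|a\|)\in[0,1]$ (Mardia & Jupp, 2000). The Bessel recurrence gives $1/A_d=d/\|a\|+A_{d+2}$, which implies (4).

*Proof of Lemma A.1.* We have $\Lambda\ge1$, so $t\le1/2$ and $\cos\alpha\ge4/5$. All rules considered satisfy $\langle q,v\rangle\ge0$. Put $a=\mathbb E\langle q,v\rangle$ and $u=-n\sin\alpha+e\cos\alpha$. It suffices to show
$$\mathbb E\langle u,v\rangle\le\Lambda(a+\chi)\sin\alpha.\tag{5}$$
Indeed, $n=q\cos\alpha-u\sin\alpha$ then gives $\mathbb E\langle n,v\rangle\ge a/2-\chi/4$, and hence $0\le a+\chi\le2(\mathbb E\langle n,v\rangle+\chi)$. Likewise, $e=q\sin\alpha+u\cos\alpha$ gives $\mathbb E\langle e,v\rangle\le2t\Lambda(a+\chi)$.

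By equivariance, the expectations in (5) do not depend on the orthonormal pair $(q,u)$. As is standard for equivariant procedures (Eaton, 1989), we keep the rule fixed and draw this pair uniformly at random. Let $P$ be the projection onto $q^\perp$. Given $(q,w,\omega)$, the step $v$ is determined, and $u$ has density proportional to $\exp(-\sin\alpha\,\langle u,w\rangle/\sigma^2)$ on the unit sphere of $q^\perp$. By (4),
$$\mathbb E[u\mid q,w,\omega]=-\theta_1\frac{\sin\alpha}{\sigma^2(p-1)}Pw,\qquad\theta_1\in[0,1].\tag{6}$$

*Case (a).* By (6),
$$\mathbb E\langle u,v\rangle\le\frac{\sin\alpha}{\sigma^2(p-1)}\,\mathbb E\langle-v,Pw\rangle_+.\tag{7}$$
For a projection rule,
$$\langle-v,Pw\rangle=\eta R\vartheta\langle q,w\rangle\frac{\|Pw\|^2}{\|w\|^2},\qquad\langle q,v\rangle\ge\eta R\frac{\|Pw\|^2}{\|w\|^2}.$$
Hence $\langle-v,Pw\rangle_+\le\|w\|\langle q,v\rangle$.

For a symmetric rule, we start from $\langle-v,Pw\rangle_+\le\|w\|\langle q,v\rangle+\langle-v,w\rangle_+$. The conjugate $h(g)=\sup_{v'}\{\langle g,v'\rangle-D(v')\}$ is convex, nonnegative and even, and it is determined by $(w,\omega)$. Given $(w,\omega)$, the vector $n$ has density proportional to $\exp(\langle n,w\rangle/\sigma^2)$, and $e$ is uniform on the unit sphere of $n^\perp$. By (4),
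$$\mathbb E[q\mid w,\omega]=\theta_2w,\qquad\theta_2\ge\frac{\cos\alpha}{p\sigma^2+\|w\|}.$$
The Fenchel–Young inequality, evenness and Jensen's inequality give
$$R\theta_2\langle-v,w\rangle_+\le D(v)+h(R\theta_2w)\le D(v)+\mathbb E[h(Rq)\mid w,\omega].$$
Since $v$ is a maximizer, $D(v)+h(Rq)=R\langle q,v\rangle$. Taking conditional expectations yields
$$\mathbb E[\langle-v,w\rangle_+\mid w,\omega]\le\theta_2^{-1}\,\mathbb E[\langle q,v\rangle\mid w,\omega].$$
As $\theta_2^{-1}\le\frac54(1+\|w\|)$, both kinds of rule satisfy
$$\mathbb E\langle-v,Pw\rangle_+\le\mathbb E\big[(\tfrac94\|w\|+\tfrac54)\langle q,v\rangle\big].\tag{8}$$

If the rule is tempered, then $\mathbb E[\|w\|\langle q,v\rangle]\le2\sqrt2\,a$, so (8) is at most $8a$. In general, $\|w\|\le3+(\|z\|-\sqrt p-\sqrt{2\ell})_+$. By Gaussian concentration the last term has mean at most $\chi$, so (8) is at most $8(a+\chi)$. With (7), this proves (5).

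*Case (b).* Define $h$ as above. For every unit vector $q'$ we have $0\le h(Rq')\le R$. With $n,e$ fixed, let $q_{\alpha'}=n\cos\alpha'+e\sin\alpha'$ and $H(\alpha')=\mathbb Eh(Rq_{\alpha'})$. Then $H(\alpha)\le Ra$, and
$$H(\alpha')\ge H(\alpha)+R\langle q_{\alpha'}-q_\alpha,\mathbb Ev\rangle.\tag{9}$$
By equivariance we may instead fix $q$ and write $H(\alpha')=\int\bar h\,f_{\alpha'}$. Here $\bar h(w)\in[0,R]$ is the mean of $h(Rq)$ over the seed, and $f_{\alpha'}$ is the density of $q\cos\alpha'-u\sin\alpha'+\sigma z$ for a uniform unit vector $u\perp q$. Thus $H$ is differentiable, and (9) forces $H'(\alpha)=R\,\mathbb E\langle u,v\rangle$.

Put $d=p-1$ and $X=\|Pw\|/\sigma$. By (6),
$$\partial_\alpha\log f_\alpha(w)=\frac{-\sin\alpha\,\langle q,w\rangle-\cos\alpha\,\langle\mathbb E[u\mid q,w],w\rangle}{\sigma^2}\le\frac{\sin\alpha}{\sigma^2}Z,$$
where $Z=(X^2/d-1)\cos\alpha-\sigma\langle q,z\rangle$.

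The condition $t^2\Lambda\le1/4$ gives $\sin^2\alpha/\sigma^2\le\sqrt d$. Hence $\mathbb EX\le(d+\sqrt d)^{1/2}\le\sqrt d+\frac12$. For $l\ge1$, Gaussian concentration shows that, with probability at least $1-2\exp(-l)$,
$$X\le\sqrt d+2\sqrt l\qquad\text{and}\qquad-\langle q,z\rangle\le\sqrt{2l}.$$
On this event $Z\le10l/\sqrt d$. Integrating the tail gives $\mathbb E(Z-10\ell/\sqrt d)_+\le20\chi/\sqrt d$. Therefore
$$H'(\alpha)\le\frac{\sin\alpha}{\sigma^2}\mathbb E[\bar hZ]\le\frac{\sin\alpha}{\sigma^2\sqrt d}\,(10\ell Ra+20R\chi).$$
Since $\ell\ge2$, this proves (5). ∎

### A.2 One Step of C-TRPO

**Lemma A.2.** *Let $p\ge8$, $\rho\le1$ and $f(m)=\min\{1/\lambda(m),\,N/(p-4)\}$. Step (1) satisfies $\mathbb E\langle n,v\rangle\ge0$ and*
$$\mathbb E\langle e,v\rangle\le t\Big[\big(1+4\|g_c\|^2f(m)\big)\,\mathbb E\langle n,v\rangle+\exp\big(-1/(2\sigma^2)\big)\Big].$$

*Proof.* Use an orthonormal basis that starts with $n,e$. Put
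$$Y=\frac{\lambda(m)}{\|g_c\|^2}+\sum_{j\ge3}w_j^2,\qquad\xi=w_2-tw_1,\qquad W=\frac{\rho}{\sqrt{(Y+w_1^2+w_2^2)((1+t^2)Y+\xi^2)}}.$$
Substituting into (1) gives
$$\langle n,v\rangle=W(Y+w_2\xi),\qquad\langle e,v\rangle=W\big(t(Y+w_1^2)-w_1w_2\big).$$
Condition on $Y$, $w_1$ and $|w_2|$, so that the sign of $w_2$ is uniform. The product $\xi W$ increases with $\xi$, so $\mathbb E[w_2\xi W]\ge0$. The sign with $w_1w_2>0$ has the smaller $|\xi|$ and hence the larger $W$, so $\mathbb E[w_1w_2W]\ge0$. With $Q=YW\in[0,1]$, we obtain
$$\mathbb E\langle n,v\rangle\ge\mathbb EQ,\qquad\mathbb E\langle e,v\rangle\le t\,\mathbb E[Q+w_1^2Q/Y].$$

The variable $Y$ is independent of $(w_1,w_2)$, and $Q$ increases with $Y$. Chebyshev's association inequality gives $\mathbb E[w_1^2Q/Y]\le\mathbb E[1/Y]\,\mathbb E[w_1^2Q]$. The reciprocal of a chi-squared variable with $p-2$ degrees of freedom has mean $1/(p-4)$, so
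$$\mathbb E[1/Y]\le\|g_c\|^2f(m)\le1/(4\sigma^2).$$
Finally, $w_1^2-4\le2\sigma^2(z_1^2+z_2^2)-2$, and $z_1^2+z_2^2$ is exponential with mean 2. Thus
$$\mathbb E[w_1^2Q]\le4\,\mathbb EQ+\mathbb E(w_1^2-4)_+\le4\,\mathbb EQ+4\sigma^2\exp(-1/(2\sigma^2)).$$
Combining these bounds proves the lemma. ∎

### A.3 Proofs of Theorems 4.1 and 4.2

In $\mathcal M_\tau$, the gradients $g_x,g_y$ of $x,y$ are supported on different states and hence orthogonal. They satisfy
$$\|g_x\|^2=2x(1-x),\qquad\|g_y\|^2=2y(1-y),\qquad t=\tau\|g_y\|/\|g_x\|.$$
A step changes $x$ and $y$ by exactly $\Delta x=\|g_x\|\langle n,v\rangle$ and $\Delta y=\|g_y\|\langle e,v\rangle$.

Let $J$ be the minimum of $K$ and the first $k$ with $x_k\notin[1/4,0.52]$. Then $x_k\le0.54$ for $k\le J$. Put $M=N\kappa^2\ge10^4p\log^2A$. For $k<J$,
$$\tfrac38\le\|g_x\|^2\le\tfrac12,\qquad\tfrac{3}{32}M\le\sigma^{-2}\le\tfrac18M,\qquad t^2\le\tfrac43\tau^2.\tag{10}$$
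Write $\mathbb E_k$ for the expectation given everything that precedes batch $k$.

**Lemma A.3.** *Let $0\le\chi\le1/(100K)$. Suppose that, for $k<J$,*
$$\mathbb E_k\Delta x\ge-\chi,\qquad\mathbb E_k\Delta y\le\tau y_kB_k,$$
*where $B_k\ge0$ is known before batch $k$ and $\mathbb E\sum_{k<J}B_k\le\bar B$. If $\tau\le\log A/(40\bar B)$, the run is $(\tau/4,K)$-successful with probability at most $1/2$.*

*Proof.* Stopped at $J$, the processes
$$y_k\exp\Big(-\tau\sum_{j<k}B_j\Big)\qquad\text{and}\qquad0.55-x_k-\chi k$$
are nonnegative supermartingales, starting at $1/A$ and $0.05$. The maximal inequality and Markov's inequality bound three events.

- The first process reaches $1/(2\sqrt A)$ with probability at most $2/\sqrt A\le1/4$.
- The event $x_J<1/4$ forces the second above $0.29$, so it has probability at most $5/29$.
- The sum $\sum_{k<J}B_k$ exceeds $20\bar B$ with probability at most $1/20$.

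These probabilities add up to less than $1/2$. Outside the three events, $y_k<\exp(20\tau\bar B)/(2\sqrt A)\le1/2$ for all $k\le J$, and either $J=K$ or $\pi_J$ is unsafe. Such a run is not successful. ∎

*Proof of Theorem 4.1.* Let $\ell=\log(100K)$ and $\chi=\exp(-\ell)$. Take $\Lambda=M/(p-1)$ in case (a) and $\Lambda=2\ell M/\sqrt{p-1}$ in case (b). Set $\tau=\log A/(44\Lambda)$.

In both cases $\Lambda\ge\log^2A$. So $\tau\le1$, and (10) gives $t^2\Lambda\le1/4$ and $p\sigma^2\le1$. In case (a), $\ell\le2N\zeta^2$ also gives $2\ell\sigma^2\le1$. Lemma A.1 therefore applies for $k<J$. It yields $\mathbb E_k\Delta x\ge-\chi$ and
$$\mathbb E_k\Delta y\le4\tau\Lambda\frac{\|g_y\|^2}{\|g_x\|^2}\big(\mathbb E_k\Delta x+\|g_x\|\chi\big)\le\tau y_kB_k,\qquad B_k=22\Lambda(\mathbb E_k\Delta x+\chi).$$
By optional stopping, $\mathbb E\sum_{k<J}B_k\le22\Lambda(0.04+0.01)=1.1\Lambda$. Lemma A.3 proves the claim, because $\tau/4$ has the stated order.

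For tempered rules we take $\chi=0$. The argument then works for every finite $K$ with the same $\tau$, and we let $K\to\infty$. ∎

*Proof of Theorem 4.2.* Let $\chi=\exp(-3M/64)$, so that $\chi K\le1/100$. We have $4\|g_c\|^2=\kappa^2\|g_x\|^2$. For $k<J$, Lemma A.2 and (10) give $\mathbb E_k\Delta x\ge0$ and $\mathbb E_k\Delta y\le\tau y_kB_k$, where
$$B_k=F'(x_k)\,\mathbb E_k\Delta x+4\chi,\qquad F'(x)=\tfrac{16}3+2\kappa^2f\big(\tfrac\kappa2(0.52-x)\big).$$
Since $f$ is positive and nonincreasing, $F$ is increasing and convex. Also $x_J\le0.52+p/N$. Hence
$$\mathbb E\sum_{k<J}B_k\le F(0.52+p/N)-F(0.5)+0.04\le0.26+\frac{2p}{p-4}+4\kappa\int_0^\zeta f(m)\,dm.$$
Because $p\ge126$, we have $f\le2/(\lambda+(p-4)/N)\le2.1/(\lambda+\nu)$. We may thus take $\bar B=3+1000\,\zeta I(\nu)$. Lemma A.3 with $\tau=\min\{1,\log A/(40\bar B)\}$ completes the proof. ∎

### A.4 Proof of Theorem 4.3

**The mean step.** By (2), $\mathbb E\hat g\hat g^\top=g_cg_c^\top+\mathrm{Id}/N$ and $\mathbb E\|\hat g\|^2=\|g_c\|^2+p/N$. The matrix in (3) therefore has mean
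$$\big(\lambda+\nu'+\|g_c\|^2\big)\mathrm{Id}-g_cg_c^\top=\big(\lambda+\nu'+\|g_c\|^2\big)\Big(\mathrm{Id}+\frac{g_cg_c^\top}{\lambda+\nu'}\Big)^{-1}.\tag{11}$$
Define $\psi$ by $\psi''(u)=1/(\lambda(b-u)+\nu')$ and $\psi'(V_c(\pi_0))=0$. Up to a change of time, the mean flow is the gradient flow of $V_r$ in the Hessian metric of $\Phi_{\rm K}(d)+\psi(c^\top d)$.

**Accuracy of the mean flow.** We use the central path description of such flows (Alvarez et al., 2004). Let $\pi^T$ be the policy whose occupancy measure maximizes
$$Tr^\top d-\Phi_{\rm K}(d)-\psi(c^\top d)$$
over the whole occupancy polytope. The maximizer is interior because $\Phi_{\rm K}$ is Legendre, and $\pi^0=\pi_0$. Differentiating the optimality condition in $T$ shows that $\pi^T$ solves the flow.

Put $L_T=\psi'(V_c(\pi^T))$. By the same optimality condition, $\pi^T$ maximizes $TV_r-L_TV_c-\Phi_{\rm K}$. Since $0\le-\Phi_{\rm K}\le\log A$, every policy $\pi$ satisfies
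$$T\big(V_r(\pi)-V_r(\pi^T)\big)\le\log A+L_T\big(V_c(\pi)-V_c(\pi^T)\big).\tag{12}$$
For $\pi=\pi_0$, which has maximal entropy, the term $\log A$ can be dropped.

If the margin stays positive forever, then (12) and the boundedness of $L_T$ give $V_r(\pi^T)\to V^\star$. Otherwise let $T$ be the first time the margin vanishes, so that $L_T=I(\nu')$. Taking $\pi=\pi_0$ gives $T\ge\zeta I(\nu')$. Taking an optimal safe policy then gives
$$V^\star-V_r(\pi^T)\le\frac{\log A}T\le\frac{\log A}{\zeta I(\nu')}<\varepsilon.$$
In both cases, some compact initial arc of the flow has positive margin throughout and ends with error less than $\varepsilon$.

**The iterates.** The cutoff in (3) ensures $\|v\|\le1/50$ and $|v(s,a)|\le\pi(a|s)/50$. On a small compact neighborhood of the arc, the mean field is Lipschitz, $\mathbb Ev/\eta$ converges to it uniformly as $\eta\to0$, and $\mathbb E\|v\|^2=O(\eta^2)$. Stop the run when it leaves this neighborhood. Over $O(1/\eta)$ steps, the martingale part of the iterates has variance $O(\eta)$. By Doob's and Grönwall's inequalities, the iterates converge uniformly in probability to the arc. This proves the first claim.

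**The type of the rule.** For $\nu'=\nu$ and $m>0$, the matrix $S$ in (3) is positive definite. The rule is symmetric with $D(v)=\langle v,S^{-1}v\rangle/(2\eta)$, or with the region $\{0\}$ when the cutoff applies.

Without the cutoff, $\langle g_r,v\rangle$ is a constant multiple of $Q=\lambda+\|P\hat g\|^2$. Every real Gaussian variable $G$ satisfies $\mathbb EG^4\le3(\mathbb EG^2)^2$, so Minkowski's inequality gives $\mathbb EQ^2\le3(\mathbb EQ)^2$. By Cauchy–Schwarz, the $Q$-weighted mean of $\|\hat g\|$ is at most $\sqrt3\,(\mathbb E\|\hat g\|^2)^{1/2}$. The cutoff discards the largest values of $\|\hat g\|$ and can only lower this mean. Hence the rule is tempered. ∎

### A.5 Proof of Theorem 4.4

Here $g_c=n$ and $g_r=n+te$ with $0<t<\tau$. Put $\ell=\log(100K)\le N/2$ and $\chi=\exp(-\ell)$. Let $\Xi$ be the $N\times p$ matrix with rows $\xi_i$. The bound $\mathbb P(\|\Xi\|>\sqrt N+\sqrt p+l)\le\exp(-l^2/2)$ (Davidson & Szarek, 2001) shows that $\|\Xi\|\le3\sqrt N$ except with probability at most $\chi$.

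Let $v'=v$ on this event, and let $v'=0$, with region $\{0\}$, otherwise. Then $\|\mathbb Ev-\mathbb Ev'\|\le\chi$.

Set $\sigma^2=1/(9N)$ and $w=n+\sigma z$, and let $z'$ be an independent standard Gaussian vector in $\mathbb R^N$. Given $\Xi$ with $\|\Xi\|\le3\sqrt N$, the vector
$$\Xi w+(\mathrm{Id}-\sigma^2\Xi\Xi^\top)^{1/2}z'$$
has law $\mathcal N(\Xi n,\mathrm{Id})$, which is the law of the observed costs. It is unchanged when $w$ and all $\xi_i$ are rotated together. So $v'$ has the law of a rule in the sense of Definition 3.1, of the same type as $v$, with seed $(\xi_1,\dots,\xi_N,z')$.

Take $\Lambda=72N/(p-1)$ for symmetric rules and $\Lambda=90\ell N/\sqrt{p-1}$ in general. Set $\tau=1/(4\Lambda)$. Lemma A.1 applies to $v'$ and gives
$$\mathbb E\langle e,v\rangle\le\mathbb E\langle n,v\rangle+3\chi.$$
Let $J$ be the minimum of $K$ and the time of the first violation. Then $\langle n,\theta_J-\theta_0\rangle\le1.02$. Optional stopping gives $\mathbb E\langle e,\theta_J\rangle\le1.05$, and hence $\mathbb E\langle e,\bar\theta\rangle\le1.07$. Every safe $\theta$ satisfies $V_r(\theta)\le\tau\langle e,\theta\rangle$. The expected error is therefore at least $(4-1.07)\tau$, which has the stated order in both cases. ∎
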